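\documentclass{article}
\usepackage[paperwidth=7in, paperheight=10in, margin=.875in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\overline{D}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Q}{\mathcal{Q}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Spatial extreme values: an elementary proof\\ of the formula for the first $k$ argmins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the formula of Garc\'ia Trillos, Murray and
Sanz-Alonso for the law of the first $k$ argmins of an exponential extreme value
process, shifted by a lower semi-continuous function that is finite on a set of
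positive measure. We also restore a normalizing factor missing from the printed
formula. Ranking the minima over dyadic cells bounds the law from below by an
explicit measure. That measure has mass one, so existence, uniqueness and the
distribution of the argmins follow together. Neither $\Gamma$-convergence nor
point process theory is used. The same method gives the accompanying discrete
limit theorem when the shift is also real-valued and almost everywhere
continuous.
\end{abstract}

\section{Introduction}

Classical extreme value theory describes how small the minimum of many
independent variables is. When the variables are attached to points of a domain,
one may also ask where the smallest values occur. For instance, suppose that
servers at locations $z_1,\dots,z_n$ answer a request at the times
\begin{equation}\label{eqn:fn}
 f_n(x):=\begin{cases}\dfrac{n}{\lambda(z_i)}\,\xi_i+g(z_i), & x=z_i,\quad i=1,\dots,n,\\[4pt]
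 +\infty, &\text{otherwise,}\end{cases}
\end{equation}
where $\lambda$ is a speed, $g$ is a delay, and the $\xi_i$ are independent.
Garc\'ia Trillos, Murray and Sanz-Alonso \cite{GMS18} proposed this model and
studied its continuum counterpart, a random lower semi-continuous function
$W_\lambda+g$. Their main theorem says that the first $k$ argmins of
$W_\lambda+g$ exist and are unique, and gives their joint density.

The first contribution of this paper is a proof of that theorem directly from
the definition of $W_\lambda$. We cut the domain into small cells and write down
the probability that $k$ given cells have the smallest minima. Dropping a factor
that is at least one leaves the claimed law as a lower bound. The claimed law has
mass one, so the bound is an equality, and no probability is left for ties or
missing argmins. A second contribution is to obtain the limit theorem for
\eqref{eqn:fn} in the same way, under a regularity condition on $g$ that cannot
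simply be omitted.

We state the results in Subsection \ref{ssec:main} and compare the proof with
earlier ones in Subsection \ref{ssec:related}. Subsection \ref{ssec:ext} records
two by-products, and Subsection \ref{ssec:outline} describes the rest of the
paper.

\subsection{Main results}\label{ssec:main}

Let $D\subset\R^d$ be a bounded domain, and let $\Ss(\D)$ be the set of lower
semi-continuous functions $\D\to\R\cup\{+\infty\}$. Such functions are bounded
below. We write $\chi$ for indicators. An exponential variable of rate zero is
equal to $+\infty$.

\begin{defn}\label{def:W}
Let $\lambda\ge0$ be integrable on $\D$, and put $\nu(dx):=\lambda(x)\,dx$. We
denote by $W_\lambda$ any random function in $\Ss(\D)$ such that:
\begin{enumerate}
\item for each closed $C\subset\D$, $\min_C W_\lambda$ is an exponential random
variable of rate $\nu(C)$;
\item the minima over finitely many disjoint closed sets are independent.
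\end{enumerate}
\end{defn}

In \cite{GMS18} the function $\lambda$ is continuous and positive, which we will
not need for Theorem \ref{thm:main}.

\begin{defn}\label{def:k}
A function $h:\D\to\R\cup\{+\infty\}$ has unique first $k$ argmins
$x_1,\dots,x_k$ if
\[
 h(x_1)<\dots<h(x_k)<h(y)\qquad\text{for all }y\in\D\setminus\{x_1,\dots,x_k\}.
\]
\end{defn}

Equivalently, the sets of $j$-th argmins in \cite[Definition 2.14]{GMS18} are
$M_j(h)=\{x_j\}$ for $j\le k$. Our first result is
\cite[Theorem 1.2]{GMS18}, together with the joint law of the minimum values.

\begin{thm}\label{thm:main}
Let $g\in\Ss(\D)$ satisfy $\nu(g<\infty)>0$, and put
\[
 L(t):=\int_{\D}(t-g)^+\,d\nu .
\]
Almost surely, $W_\lambda+g$ has unique first $k$ argmins
$X^{(1)},\dots,X^{(k)}$ for every $k\in\N$. These points and the values
$\tau^{(j)}:=(W_\lambda+g)(X^{(j)})$ have the joint law
\begin{equation}\label{eqn:pi}
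 \pi(dx,dr):=\chi_{r_1<\dots<r_k}\;e^{-L(r_k)}\prod_{j=1}^k\chi_{r_j>g(x_j)}\,\nu(dx_j)\,dr_j
\end{equation}
on $\D^k\times\R^k$. In particular, the density of $(X^{(1)},\dots,X^{(k)})$
with respect to $\nu^{\otimes k}$ is $\Phi(x_1,g)$ if $k=1$, and is
\begin{equation}\label{eqn:argmin}
 \int_{\R^{k-1}}\!\Phi\bigl(x_k,(g-r_{k-1})^+\bigr)\,\Psi(x_1,r_1,g)
 \prod_{j=2}^{k-1}\Psi\bigl(x_j,r_j-r_{j-1},(g-r_{j-1})^+\bigr)\,dr
\end{equation}
if $k\ge2$, where
\[
 \Psi(z,t,h):=\chi_{t>h(z)}\exp\Bigl(-\int_{-\infty}^t\nu(h\le s)\,ds\Bigr),
 \qquad \Phi(z,h):=\int_\R\Psi(z,t,h)\,dt .
\]
\end{thm}

Our second result is a corrected form of \cite[Theorem 1.3]{GMS18}.

\begin{thm}\label{thm:main2}
Let $z_1,z_2,\dots$ be distinct points of $D$ whose empirical measures converge
weakly to a probability measure $\rho(x)\,dx$ on $D$. Let
$\lambda:\D\to(0,\infty)$ be continuous, and let $g\in\Ss(\D)$ be real-valued
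and continuous at almost every point of $D$. Let $\xi_1,\xi_2,\dots$ be
independent and non-negative, with distribution functions satisfying
$\sup_i|F_i(t)-t|=o(t)$ as $t\downarrow0$.

Then, for each $k$, the function $f_n$ in \eqref{eqn:fn} has unique first $k$
argmins with probability tending to one. These argmins and their values (defined
arbitrarily on the exceptional event) converge jointly in distribution to those
of $W_{\lambda\rho}+g$.
\end{thm}

\begin{rem}\label{rem:corrections}
The quantity $\nu(h\le s)$ is written $\bar\lambda H_{\lambda,h}(s)$ in
\cite{GMS18}, so $\Phi$ and $\Psi$ are the functions used there. (We integrate
over $\D$ throughout, as the definition of $W_\lambda$ requires. This matters
only if $\partial D$ has positive measure.) The printed statements need three
corrections.
\begin{enumerate}
\item Formula \eqref{eqn:argmin} is presented there as a Lebesgue density, and
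for that it must be multiplied by $\lambda(x_1)\cdots\lambda(x_k)$. Indeed,
$D=(0,1)$, $\lambda\equiv2$ and $g\equiv0$ give $\Phi\equiv1/2$.
\item The condition $\nu(g<\infty)>0$ is left implicit there. If it fails, then
$W_\lambda+g\equiv+\infty$ almost surely, by Lemma \ref{lem:cells} below.
Theorem \ref{thm:main} thus covers every $g\in\Ss(\D)$ for which its conclusion
can hold.
\item The limit theorem is stated there with no regularity assumption on $g$,
but even lower semi-continuity is not enough. Take $D=(0,1)$,
$\lambda=\rho=1$, i.i.d.\ exponential $\xi_i$, and $g=\chi_U$, where
$U\subset D$ is an open set of measure less than one containing every $z_i$. By
symmetry, the argmin of $f_n$ is asymptotically uniform. However,
$\Phi(\cdot,g)$ is strictly larger off $U$ than on $U$.
\end{enumerate}
\end{rem}

\subsection{Related work}\label{ssec:related}

Extremal processes were developed as random semi-continuous functions by Vervaat
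\cite{Ver97}. The location of the optimum of a max-stable process has been
studied in choice theory by Resnick and Roy \cite{RR91} and Dagsvik
\cite{Dag94}; see also \cite{MS16}. Limit laws for the location of the largest
of many independent variables appear in \cite{MH14,DR24,DR25}.

The proof of Theorem \ref{thm:main} in \cite{GMS18} is variational. It uses
compactness and metrizability of the topology of $\Gamma$-convergence,
Prokhorov's theorem, uniqueness in law of $W_\lambda$, and two discrete
constructions of that process. A stability lemma for $k$-th argmins leads to
their existence, in a proposition stated for continuous $g$. The density is
computed for $k=1$ and extended by conditioning and memorylessness.

The shortest other route that we know uses the Poisson representation of
extremal processes, which goes back to Pickands \cite{Pic71} and also shows that
$W_\lambda$ exists. One checks that the graph of $W_\lambda$ is locally finite
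and computes its void probabilities. R\'enyi's theorem identifies the graph as a
Poisson process, and the mapping theorem handles the shift by $g$. After ties
are excluded, the multivariate Mecke equation gives \eqref{eqn:pi}. These tools
can be found in \cite{Kin93,LP17}. We have not seen this argument written out
for Theorem \ref{thm:main}, but it is standard in kind, and \eqref{eqn:pi} is
the familiar law of the first $k$ points of a Poisson process. The closest
written version we know is Maddison's \cite[Theorem 7]{Mad16}, which starts from
a Poisson process and corresponds to $g\equiv0$.

Our proof shares with that route only the preliminary work on local finiteness
and void probabilities, which is Lemma \ref{lem:cells}. The three theorems on
Poisson processes and the exclusion of ties are replaced by the single
inequality \eqref{eqn:key}. We work on the probability space of the given
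$W_\lambda$, so no second process has to be constructed and identified with it.

The ingredients are classical. Counting occupied dyadic cells comes from the
usual proof of R\'enyi's theorem \cite{Kin93}. Lemma \ref{lem:rank} is the
standard formula for order statistics of independent variables \cite{DN03}; its
case $k=1$ is also the starting point of the computations in
\cite[Section 3]{GMS18} and \cite[Section 3.1]{DR24}. Using total mass to turn a
lower bound into an equality is the idea behind Scheff\'e's lemma \cite{Sch47}.
Our contribution is the observation that these suffice for the whole theorem.

\subsection{Applications and extensions}\label{ssec:ext}

\subsubsection{Likelihood and exact sampling}

When both the locations and the times of the first $k$ responses are observed,
\eqref{eqn:pi} is the likelihood for the inference problem proposed in
\cite{GMS18}. It also gives a sampler. The variables $L(\tau^{(j)})$ are partial
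sums of independent unit exponentials. Given the times, the $X^{(j)}$ are
independent, and the law of $X^{(j)}$ is the normalized restriction of $\nu$ to
$\{g<\tau^{(j)}\}$.

\subsubsection{Other extreme value laws}

Suppose that the first property in Definition \ref{def:W} is replaced by
$\Prob(\min_CW>t)=e^{-\nu(C)\theta(t)}$, where $\theta(t)=(t^+)^\alpha$ with
$\alpha>0$, or $\theta(t)=e^t$. Lemma \ref{lem:cells} and Steps 1--3 in
Subsection \ref{ssec:proof1} use only that $t\mapsto t^+$ is locally absolutely
continuous and non-decreasing, with limits $0$ and $\infty$. They therefore give
existence, uniqueness and \eqref{eqn:pi} in these cases too, with
$\theta(t-g)$ in place of $(t-g)^+$ and $\theta'(r-g)$ in place of
$\chi_{r>g}$. Both are read as zero where $g=\infty$.

\subsection{Outline}\label{ssec:outline}

Section \ref{sec:prelim} proves two lemmas, and Section \ref{sec:proofs} deduces
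the theorems from them. Section \ref{sec:example} works out an example. The
proofs rely only on basic measure theory and probability.

\section{Preliminaries}\label{sec:prelim}

Subsection \ref{ssec:rank} ranks finitely many independent variables. Subsection
\ref{ssec:cells} extracts such variables from $W_\lambda+g$.

\subsection{Ranking independent variables}\label{ssec:rank}

Fix $k\in\N$. A \emph{test function} is a continuous map
$\varphi:\D^k\times\R^k\to[0,1]$. If $h$ has unique first $k$ argmins
$x_1,\dots,x_k$, we put
\[
 \varphi[h]:=\varphi\bigl(x_1,\dots,x_k,h(x_1),\dots,h(x_k)\bigr).
\]
Otherwise we put $\varphi[h]:=0$.

\begin{lem}\label{lem:rank}
Let $A\subset\D$ be finite. Let $h$ be a random function that equals $+\infty$
off $A$ and has independent values in $\R\cup\{+\infty\}$ on $A$. Then
\[
 \E\varphi[h]=\sum_{\substack{a_1,\dots,a_k\in A\\ \text{distinct}}}\;
 \int_{r_1<\dots<r_k}\!\varphi(a,r)
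 \prod_{b\in A\setminus\{a_1,\dots,a_k\}}\!\!\Prob\bigl(h(b)>r_k\bigr)
 \prod_{j=1}^k\Prob\bigl(h(a_j)\in dr_j\bigr),
\]
where the $r_j$ range over $\R$.
\end{lem}

\begin{proof}
Condition on $h(a_j)=r_j$ for $j\le k$. The points $a_1,\dots,a_k$ are the
unique first $k$ argmins exactly when $r_1<\dots<r_k<\infty$ and all other
values exceed $r_k$. Different tuples give disjoint events.
\end{proof}

\subsection{The process $W_\lambda+g$ on dyadic cells}\label{ssec:cells}

Let $\Q_n$ be the finite partition of $\D$ into the non-empty \emph{cells}
$\D\cap2^{-n}(z+[0,1)^d)$, $z\in\mathbb Z^d$. For a cell $Q$, or for $Q=\D$, put
\[
 \ell_Q(r):=\int_Q\chi_{r>g(x)}\,\nu(dx),\qquad
 L_Q(t):=\int_{-\infty}^t\ell_Q(r)\,dr=\int_Q(t-g)^+\,d\nu .
\]
Each $L_Q$ is non-decreasing, and $\sum_{Q\in\Q_n}L_Q=L$.

\begin{lem}\label{lem:cells}
Let $g\in\Ss(\D)$ and $f:=W_\lambda+g$. Almost surely, $\{f\le t\}$ is finite
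for all $t\in\R$. For each $n$, the variables $Y_Q:=\inf_Qf$, $Q\in\Q_n$, are
independent, and $\Prob(Y_Q>t)=e^{-L_Q(t)}$ for $t\in\R$.
\end{lem}

\begin{proof}
Each cell is an increasing union of closed sets. Passing to the limit in
Definition \ref{def:W}, the variables $\inf_QW_\lambda$, $Q\in\Q_n$, are
independent exponentials of rates $\nu(Q)$. So for $t>0$ the number of cells of
$\Q_n$ meeting $\{W_\lambda<t\}$ has mean
$\sum_Q(1-e^{-t\nu(Q)})\le t\nu(\D)$. As $n\to\infty$, this number increases to
the number of points of $\{W_\lambda<t\}$, which is therefore almost surely
finite. Taking $t\in\N$, we see that almost surely all sublevel sets of
$W_\lambda$ are finite. This remains true after adding any function that is
bounded below.

Let $g_m$ be equal to $\inf_Rg$ on each $R\in\Q_m$. By lower semi-continuity,
$g_m\uparrow g$ pointwise. Fix real numbers $t_Q$, $Q\in\Q_n$. For $m\ge n$,
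independence over the cells of $\Q_m$ gives
\[
 \Prob\bigl(W_\lambda+g_m>t_Q\text{ on }Q,\text{ for all }Q\in\Q_n\bigr)
 =\prod_{Q\in\Q_n}\exp\Bigl(-\int_Q(t_Q-g_m)^+\,d\nu\Bigr).
\]
The finite sets $Q\cap\{W_\lambda+g_m\le t_Q\}$ decrease to
$Q\cap\{f\le t_Q\}$, and so are eventually equal to it. Hence the left side
tends to $\Prob(Y_Q>t_Q\text{ for all }Q)$. The right side tends to
$\prod_Qe^{-L_Q(t_Q)}$ by dominated convergence.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

In both proofs we bound $\E\varphi[\,\cdot\,]$ from below by Lemma
\ref{lem:rank}, and then use the fact that $\pi$ has mass one.

\subsection{Proof of Theorem \ref{thm:main}}\label{ssec:proof1}

\begin{proof}
\textbf{Step 1: $\pi$ has mass one.} The function $L$ goes from $0$ to $\infty$,
since $g$ is bounded below and $\nu(g<\infty)>0$. Integrating out $x$, and then
$r_1,\dots,r_{k-1}$ by symmetry, we find that the mass of $\pi$ is
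\[
 \int_{r_1<\dots<r_k}e^{-L(r_k)}\prod_{j=1}^kL'(r_j)\,dr
 =\int_\R\frac{L(t)^{k-1}}{(k-1)!}\,e^{-L(t)}L'(t)\,dt=1 .
\]

\textbf{Step 2: small cells detect the argmins.} Let $f:=W_\lambda+g$, and let
$\varphi$ be a test function. Choose a point $a_Q$ in each cell $Q$, and write
$a_n(x):=a_Q$ for $x\in Q\in\Q_n$. Define $h_n(a_Q):=Y_Q$ for $Q\in\Q_n$, and
$h_n:=+\infty$ elsewhere. We claim that
\begin{equation}\label{eqn:as}
 \varphi[h_n]\to\varphi[f]\qquad\text{almost surely.}
\end{equation}
If $f$ is finite at fewer than $k$ points, then so is $h_n$, and both sides
vanish. Otherwise, choose $t$ such that the finite set $\{f\le t\}$ has at least
$k$ points. For large $n$ its points lie in different cells. Then $a_n$ maps
$\{f\le t\}$ bijectively onto $\{h_n\le t\}$, and $h_n\circ a_n=f$ on
$\{f\le t\}$. So $h_n$ has unique first $k$ argmins if and only if $f$ does, and
in that case they are the points $a_n(X^{(j)})$, with values $\tau^{(j)}$. Since
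$a_n(x)\to x$, this proves \eqref{eqn:as}. It also shows that the uniqueness
event, and the $X^{(j)}$ and $\tau^{(j)}$ on it, are measurable.

\smallskip
\textbf{Step 3: the inequality.} By Lemma \ref{lem:cells}, the law of $Y_Q$ has
density $\ell_Qe^{-L_Q}$ on $\R$. By Lemma \ref{lem:rank}, $\E\varphi[h_n]$ is
the sum, over distinct $Q_1,\dots,Q_k\in\Q_n$, of
\[
 \int_{r_1<\dots<r_k}\varphi(a_{Q_1},\dots,a_{Q_k},r)
 \prod_{j=1}^k\ell_{Q_j}(r_j)\,e^{-L_{Q_j}(r_j)}
 \prod_{Q\ne Q_1,\dots,Q_k}e^{-L_Q(r_k)}\,dr .
\]
Since $L_{Q_j}(r_j)\le L_{Q_j}(r_k)$, the product of all the exponentials is at
least $e^{-L(r_k)}$. Writing each $\ell_{Q_j}$ as an integral over $Q_j$, we get
\begin{equation}\label{eqn:key}
 \E\varphi[h_n]\ \ge\ \int_{\Delta_n}\varphi\bigl(a_n(x_1),\dots,a_n(x_k),r\bigr)\,\pi(dx,dr),
\end{equation}
where $\Delta_n$ is the set on which $x_1,\dots,x_k$ lie in distinct cells of
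$\Q_n$. The sets $\Delta_n$ increase to the set on which the $x_j$ are distinct,
and this has full $\pi$-measure because $\nu$ has no atoms. Bounded convergence
on both sides of \eqref{eqn:key} gives
\[
 \E\varphi[f]\ \ge\ \int\varphi\,d\pi .
\]
Taking $\varphi\equiv1$ and using Step 1, we see that $f$ almost surely has
unique first $k$ argmins. Replacing $\varphi$ by $1-\varphi$ then gives the
reverse inequality, so the argmins and their values have law $\pi$. As there are
countably many $k$, uniqueness holds almost surely for all $k$ at once.

\smallskip
\textbf{Step 4: rewriting the density.} We have
$\int_{-\infty}^t\nu(h\le s)\,ds=\int(t-h)^+d\nu$. Also
$t-s-(g-s)^+=t-\max(g,s)$, and for $t>s$ the positive part of this function is
$(t-g)^+-(s-g)^+$. Therefore
\begin{align*}
 \Psi(x,t,g)&=\chi_{t>g(x)}\,e^{-L(t)},\\
 \Psi\bigl(x,t-s,(g-s)^+\bigr)&=\chi_{t>s}\,\chi_{t>g(x)}\,e^{L(s)-L(t)} .
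\end{align*}
So the product
$\Psi(x_1,r_1,g)\prod_{j=2}^k\Psi(x_j,r_j-r_{j-1},(g-r_{j-1})^+)$ telescopes to
the density in \eqref{eqn:pi}. Integration in $r_k$ turns its last factor into
$\Phi$. This settles $k=1$, and for $k\ge2$ integration in $r_1,\dots,r_{k-1}$
gives \eqref{eqn:argmin}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main2}}

\begin{proof}
Define $L$ and $\pi$ using $\nu:=\lambda\rho\,dx$, with $\rho=0$ on
$\partial D$. On $\D\times\R$ consider the measures
\[
 m(dx,dr):=\chi_{r>g(x)}\,\nu(dx)\,dr,\qquad
 m_n(dx,dr):=\sum_{i=1}^n\delta_{z_i}(dx)\,\Prob\bigl(f_n(z_i)\in dr\bigr).
\]
Fix $t\in\R$. The function $\lambda\cdot(t-g)^+$ is bounded, and is continuous
almost everywhere in $D$. The assumption on the $F_i$ gives, uniformly in $i$,
\[
 p_{n,i}(t):=\Prob\bigl(f_n(z_i)\le t\bigr)=\tfrac1n\lambda(z_i)\bigl(t-g(z_i)\bigr)^++o(1/n).
\]
By weak convergence of the empirical measures, for every continuous $\psi$ on
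$\D$,
\begin{equation}\label{eqn:mn}
 \int\psi(x)\chi_{r\le t}\,dm_n=\sum_{i=1}^n\psi(z_i)\,p_{n,i}(t)
 \longrightarrow\int\psi(x)\chi_{r\le t}\,dm .
\end{equation}

This has two consequences. First, taking $\psi\equiv1$ and noting that
$\max_ip_{n,i}(t)\to0$, we get
$S_n(t):=\prod_i(1-p_{n,i}(t))\to e^{-L(t)}$. The convergence is locally
uniform, because the $S_n$ are monotone and the limit is continuous. Second,
$\int u\,dm_n^{\otimes k}\to\int u\,dm^{\otimes k}$ for every continuous $u$
with compact support. Indeed, $u$ is a uniform limit of linear combinations of
products $\prod_j\psi_j(x_j)\chi_{r_j\le t_j}$ with all $t_j$ at most a fixed
$T$, and the masses $m_n(r\le T)$ are bounded by \eqref{eqn:mn}.

Let $\Delta$ be the open subset of $\D^k\times\R^k$ on which the $x_j$ are
distinct and $r_1<\dots<r_k$. Let $\varphi$ and $\eta$ be test functions, with
$\eta$ compactly supported in $\Delta$. When Lemma \ref{lem:rank} is applied to
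$f_n$, the product over $b$ is at least $S_n(r_k)$. Hence
\[
 \E\varphi[f_n]\ \ge\ \int\eta\,\varphi\,S_n(r_k)\,dm_n^{\otimes k}
 \longrightarrow\int\eta\,\varphi\,d\pi .
\]
Letting $\eta\uparrow\chi_\Delta$ gives
$\liminf_n\E\varphi[f_n]\ge\int\varphi\,d\pi$. With $\varphi\equiv1$, this says
that $f_n$ has unique first $k$ argmins with probability tending to one. Since
$\varphi[f_n]+(1-\varphi)[f_n]\le1$, the bound for $1-\varphi$ gives
$\limsup_n\E\varphi[f_n]\le\int\varphi\,d\pi$. The argmins and their values thus
converge in distribution to $\pi$, which by Theorem \ref{thm:main} is their law
for $W_{\lambda\rho}+g$.
\end{proof}

\section{Computational example on $D=(0,1)$}\label{sec:example}

As a check on the normalization, we recompute the example in
\cite[Section 4]{GMS18}. Let $g(x)=x^2$ and $\delta>0$. The process
$\delta W_1$ satisfies Definition \ref{def:W} with $\lambda\equiv1/\delta$, so
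\[
 L(t)=\frac{2t^{3/2}}{3\delta}\quad(0\le t\le1),\qquad
 L(t)=\frac{t-1/3}{\delta}\quad(t\ge1).
\]
By Theorem \ref{thm:main}, the Lebesgue density of the minimizer of
$\delta W_1+g$ at $y\in[0,1]$ is
\[
 \frac1\delta\int_{y^2}^\infty e^{-L(t)}\,dt
 =\frac2\delta\int_y^1x\,e^{-2x^3/(3\delta)}\,dx+e^{-2/(3\delta)} .
\]
The first term integrates to $1-e^{-2/(3\delta)}$, so the total mass is one.
That term agrees with the one in \cite{GMS18}, whose example therefore already
includes the factor $\lambda$ of Remark \ref{rem:corrections}. The second term
is misprinted there as $e^{-2\delta/3}$.

\end{document}
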